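# Training Out-Degree-One ReLU Networks by Gaussian Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact training of ReLU networks is intractable in general. Brand, Ganian and Rocton identified a tractable class: if a network has $n$ inputs and $w$ neurons, and every hidden neuron has out-degree $1$, then it can be trained optimally on a data set $D$ of bit length $L$ in time $|D|^{O(nw2^w)}\cdot\mathrm{poly}(L)$. We give a short, elementary proof of their theorem. The neuron-by-neuron enumeration of hyperplane partitions and the appeal to convex quadratic programming are both replaced by one lemma about tight inequalities. The only subroutine is Gaussian elimination. The proof also improves the running time to $2^{O(nw^2)}\cdot|D|^{O(nw)}\cdot\mathrm{poly}(L)$.

## 1 Introduction

The training problem for ReLU networks (ReLU-NNT) asks for weights and biases that minimize the squared error of a given architecture on a given data set. It is NP-hard for a single neuron with many inputs (Goel et al., 2021), and also for many neurons with two inputs (Froese and Hertrich, 2023). It is therefore natural to fix both the number $n$ of inputs and the number $w$ of neurons, and to ask for a running time polynomial in the size of the data.

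Arora, Basu, Mianjy and Mukherjee (2018) achieved this for one hidden layer and a linear output, and Boob, Dey and Lan (2022) treated a ReLU output. Brand, Ganian and Rocton (2023, Theorem 5 and Corollary 6) generalized both results to any depth and any number of outputs, provided that each hidden neuron has out-degree $1$. Their algorithm visits the neurons in order and guesses the data points on which each is active. These guesses interact: on the input space, a deep neuron separates the data by up to $2^w$ different hyperplanes, depending on the earlier guesses.

**Contributions.** We prove the theorem of Brand, Ganian and Rocton in full generality without following these interactions. Once the weights between neurons are scaled to $\pm1$, every value in the network is given by one of at most $3^w|D|$ explicit linear forms in the remaining $p\le(n+1)w$ parameters. The algorithm then makes two guesses.

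1. It sets at most $p$ of the forms to $1$ and solves for the parameters. Running the resulting network yields the activation pattern of all neurons at once.
2. It sets at most $p$ of the forms to $0$ and solves a linear least-squares problem for that pattern.

The same lemma justifies both guesses. We need no enumeration of point-set partitions, no linear or quadratic programming algorithm, and no general-position assumption. The argument also shows that a rational optimum always exists, and it lowers the exponent of $|D|$ from $O(nw2^w)$ to $O(nw)$, up to a factor independent of the data.

**Paper Organization.** Section 2 fixes notation. Section 3 reviews earlier proofs and identifies the ideas we borrow. Section 4 contains the complete proof and depends only on Section 2.

## 2 Preliminaries

**Neural Networks.** An *architecture* $G$ is a directed acyclic graph with $n\ge1$ sources, called *input nodes*, and a set $W$ of $w\ge1$ further vertices, called *neurons*. The neurons $o_1,\dots,o_d$ without outgoing edges are the *outputs*, and the others are *hidden*. An edge between two neurons is *deep*. Throughout, every hidden neuron has out-degree $1$. Hence there are fewer than $w$ deep edges, there is at most one directed path from one neuron to another, and each neuron reaches exactly one output.

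We split the parameters of a network into two vectors. The vector $s=(s_{uv})$ holds the weights of the deep edges. The vector $\theta\in\mathbb R^p$, where $p\le(n+1)w$, holds the biases $b_v$ and the weights $a_{iv}$ of the edges leaving input nodes. For $v\in W$ and $x\in\mathbb R^n$, let
$$\ell_{v,x}(\theta)=b_v+\sum_i a_{iv}x_i ,$$
where $i$ ranges over the input nodes with an edge to $v$. We regard $\ell_{v,x}$ as a *linear form in $\theta$*. Writing $t^+=\max\{0,t\}$, the neuron $v$ computes
$$f_v(x)=\Big(\ell_{v,x}(\theta)+\sum_{u\to v}s_{uv}f_u(x)\Big)^+, \tag{1}$$
where the sum is over the deep edges entering $v$.

**Training Neural Networks.** An instance of ReLU-NNT consists of $G$ and a data set $D\subseteq\mathbb Q^n\times\mathbb Q^d$ encoded in $L$ bits. Like Brand et al., we assume $|D|\ge2$. The goal is to minimize the *loss*
$$\mathcal L(s,\theta)=\sum_{(x,y)\in D}\ \sum_{j=1}^d\big(y_j-f_{o_j}(x)\big)^2$$
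over all real $s$ and $\theta$. In Mixed-NNT, some prescribed neurons use the identity in place of $t\mapsto t^+$.

**Least Squares.** We use one algorithmic fact. Gaussian elimination decides in polynomial bit time whether a rational linear system is solvable, and if so it returns a rational solution and a basis of the kernel (Edmonds, 1967; see Schrijver, 1986, Section 3.3).

A *least-squares function* has the form $q(\theta)=\|M\theta-r\|_2^2$; the zero function is an example. Such a function is convex. It attains its minimum on every non-empty affine subspace $F$, as one sees by projecting $r$ orthogonally onto $MF$. If $M$, $r$ and the equations defining $F$ are rational, two eliminations give a rational minimizer: the first parametrizes $F$, and the second solves the normal equations.

## 3 Synopsis of Known Proofs

### 3.1 Partitioning the Data

The proof of Brand et al. (2023) extends that of Arora et al. (2018) and has five steps.

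1. The deep weights are scaled to $\pm1$ (their Lemmas 1 and 2).
2. The hyperplane partitions of a point set are enumerated through the vertices of a maximum-margin linear program, following Megiddo (1988) (their Lemma 3).
3. For a deep neuron, the data are split into up to $2^w$ classes, and partitions of the individual classes are combined (their Lemma 4).
4. The algorithm branches over these combinations, one neuron at a time.
5. Each branch ends in a convex quadratic program, solved by the ellipsoid method.

Reparametrizing a multi-layer network so that conditions on its weights become linear goes back at least to Maass (1995, 1997), who used this for learning with enlarged architectures.

### 3.2 Partitioning the Parameter Space

Goldberg and Jerrum (1995) bound VC dimensions by considering, as functions of the parameters, all polynomials that a computation might test. Matena and Raffel (2022) describe shallow ReLU training through a hyperplane arrangement in parameter space.

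Recently, Myrisiotis (2027) showed how to decide whether a given loss is achievable, for any fixed architecture with one ReLU output and arbitrary out-degrees. The exponent of $|D|$ in that result is already below the number of parameters. The baseline algorithm described in Section 1.2 of that paper lists the pre-activation polynomials for all choices of active neurons and applies cylindrical algebraic decomposition. The sharper algorithm uses polynomial partitioning. As stated, these results concern the decision problem with one output, whereas the theorem considered here asks for an optimal network with any number of outputs.

### 3.3 Relation to Our Proof

We keep step 1 above, which we reprove as Lemma 1, and replace steps 2–5. Listing all possible pre-activations in advance is the viewpoint of Goldberg and Jerrum and of Myrisiotis. Lemma 3 is a classical type of argument, also proved in full below. For $q=0$ it is the Hoffman–Kruskal description of the minimal faces of a polyhedron (see Schrijver, 1986, Section 8.5), and its proof is the basic step of active-set methods for least squares (Lawson and Hanson, 1974). Guessing a few tight constraints also underlies step 2.

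Our contribution is the observation that this one argument, applied twice in the parameter space of the whole network, performs both the enumeration and the optimization.

## 4 Training ReLU Networks

We first dispose of the deep weights. Call $s$ a *sign vector* if all its entries are $\pm1$.

**Lemma 1.** *For all $(s,\theta)$ there are a sign vector $s'$ and a vector $\theta'$ with $\mathcal L(s',\theta')=\mathcal L(s,\theta)$.*

*Proof.* Set $c_v=1$ for each output $v$ and, working backwards, $c_u=|s_{uv}|\,c_v$ for each hidden neuron $u$ with out-neighbor $v$. Choose $s'_{uv}\in\{-1,1\}$ with $s_{uv}=s'_{uv}|s_{uv}|$. Obtain $\theta'$ by multiplying $b_v$ and all $a_{iv}$ by $c_v$, for every $v$. Multiplying (1) by $c_v\ge0$ gives
$$c_vf_v(x)=\Big(\ell_{v,x}(\theta')+\sum_{u\to v}s'_{uv}\,c_uf_u(x)\Big)^+ .$$
So each neuron $v$ of the new network computes $c_vf_v$, and the outputs are unchanged. ∎

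**Freezing the Activations.** Define a set of linear forms on $\mathbb R^p$ by
$$H=\Big\{\sum_{u\in W}\varepsilon_u\,\ell_{u,x}\ :\ (x,y)\in D,\ \varepsilon\in\{-1,0,1\}^W\Big\}.$$
Then $H=-H$ and $|H|\le3^w|D|$. Each point $\eta\in\mathbb R^p$ lies in the cone
$$C_\eta=\{\theta\ :\ h(\theta)\ge0\text{ for all }h\in H\text{ with }h(\eta)\ge0\}.$$

Given a sign vector $s$, we freeze each ReLU, on each data point, in the state it has under the parameters $(s,\eta)$. Formally, define linear forms in topological order by
$$h_{v,x}=\ell_{v,x}+\sum_{u\to v}s_{uv}\,g_{u,x},\qquad 
g_{v,x}=\begin{cases}h_{v,x}&\text{if }h_{v,x}(\eta)\ge0,\\ 0&\text{otherwise.}\end{cases} \tag{2}$$
The loss of the frozen network is the least-squares function
$$q_{s,\eta}(\theta)=\sum_{(x,y)\in D}\ \sum_{j=1}^d\big(y_j-g_{o_j,x}(\theta)\big)^2 .$$

**Lemma 2.** *If $s$ is a sign vector and $\theta\in C_\eta$, then $\mathcal L(s,\theta)=q_{s,\eta}(\theta)$.*

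*Proof.* There is at most one path from any neuron $u$ to $v$. When we expand $h_{v,x}$ by (2), each $\ell_{u,x}$ therefore occurs at most once, with coefficient $\pm1$. Thus $h_{v,x}$ and $-h_{v,x}$ belong to $H$.

Since $\theta\in C_\eta$, we have $h_{v,x}(\theta)\ge0$ in the first case of (2) and $h_{v,x}(\theta)\le0$ in the second. In both cases $g_{v,x}(\theta)=h_{v,x}(\theta)^+$. So the numbers $g_{v,x}(\theta)$ obey the recursion (1) and equal $f_v(x)$. ∎

**Replacing Inequalities by Equations.** It remains to find a suitable cone and to minimize over it. The next lemma does both. It speaks about *every* minimizer, so it will not matter which solution Gaussian elimination returns.

**Lemma 3.** *Let $K$ be a finite set of linear forms on $\mathbb R^p$, let $c\in\mathbb R$, and let $\theta_0$ be a point of $P=\{\theta:h(\theta)\ge c\text{ for all }h\in K\}$. Let $q$ be a least-squares function. Then there is a set $I\subseteq K$ with $|I|\le p$ such that $F=\{\theta:h(\theta)=c\text{ for all }h\in I\}$ is non-empty, and every minimizer $\theta^*$ of $q$ on $F$ satisfies $\theta^*\in P$ and $q(\theta^*)\le q(\theta_0)$.*

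*Proof.* Call $h\in K$ *tight* at $\theta$ if $h(\theta)=c$. Among the points of $P$ where $q\le q(\theta_0)$, choose $\theta_1$ with the most tight forms. Let $I$ be a maximal linearly independent set of these forms. Then $|I|\le p$ and $\theta_1\in F$. Every form tight at $\theta_1$ is a linear combination of $I$, so it is constant on $F$ and hence tight on all of $F$.

Let $\theta^*$ minimize $q$ on $F$. By convexity, $q\le q(\theta_1)\le q(\theta_0)$ on the whole segment from $\theta_1$ to $\theta^*$. Suppose that $\theta^*\notin P$. Then some form of $K$ drops below $c$ along the segment, and this form is not tight at $\theta_1$. So the segment has a first point at which an additional form becomes tight. That point lies in $P$ and has more tight forms than $\theta_1$, a contradiction. ∎

We can now prove the theorem.

**Theorem 4.** *Every instance $(G,D)$ of ReLU-NNT in which all hidden neurons have out-degree $1$ has a rational global optimum, and one can be computed in time*
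$$2^{O(nw^2)}\cdot|D|^{2(n+1)w}\cdot\mathrm{poly}(L).$$
*In particular, the running time is at most $|D|^{O(nw2^w)}\cdot\mathrm{poly}(L)$.*

*Proof.* For every sign vector $s$ and every $I\subseteq H$ with $|I|\le p$, do the following.

1. Compute a point $\eta$ with $h(\eta)=1$ for all $h\in I$. If there is none, skip $I$.
2. For every $J\subseteq H$ with $|J|\le p$, compute a minimizer $\theta$ of $q_{s,\eta}$ subject to $h(\theta)=0$ for all $h\in J$. Record $(s,\theta)$ as a *candidate*.

Return a candidate with the smallest true loss $\mathcal L$.

*Correctness.* There are finitely many candidates, all rational. So it suffices to find, for arbitrary real parameters $(s,\theta_0)$, a candidate whose loss is at most $\mathcal L(s,\theta_0)$. By Lemma 1 we may assume that $s$ is a sign vector.

Let $K=\{h\in H:h(\theta_0)>0\}$. A large positive multiple of $\theta_0$ satisfies $h\ge1$ for all $h\in K$. Apply Lemma 3 to this multiple, with $c=1$ and $q=0$. Every point minimizes the zero function, so we obtain a set $I$ for which step 1 returns a point $\eta$ with $h(\eta)\ge1$ for all $h\in K$. As $H=-H$, every form in $H$ that is negative at $\theta_0$ is also negative at $\eta$. In other words, $\theta_0\in C_\eta$.

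Now apply Lemma 3 to $\theta_0$, with $c=0$, $P=C_\eta$ and $q=q_{s,\eta}$. We obtain a set $J$ for which step 2 returns a point $\theta\in C_\eta$ with $q_{s,\eta}(\theta)\le q_{s,\eta}(\theta_0)$. By Lemma 2,
$$\mathcal L(s,\theta)=q_{s,\eta}(\theta)\le q_{s,\eta}(\theta_0)=\mathcal L(s,\theta_0).$$

*Running time.* The number of triples $(s,I,J)$ is at most $2^w(|H|+1)^{2p}\le2^w(4^w|D|)^{2p}$. Every coefficient of a form in $H$, and thus of each form in (2), is $0$, $\pm1$ or $\pm x_i$ for a data coordinate $x_i$. Hence computing $\eta$, building $q_{s,\eta}$ and computing $\theta$ take time polynomial in $L$ and $w$. The same holds for evaluating the loss, which equals $q_{s,\theta}(\theta)$ by Lemma 2. The first bound follows from $p\le(n+1)w$, and the second from $|D|\ge2$ and $w\le2^w$. ∎

Linear neurons need no further ideas, so we also recover Corollary 6 of Brand et al.

**Corollary 5.** *Theorem 4 also holds for Mixed-NNT.*

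*Proof.* Lemma 1 remains valid because the identity commutes with multiplication by $c_v$. In (2), always set $g_{v,x}=h_{v,x}$ when $v$ is linear. The numbers $g_{v,x}(\theta)$ then obey the recursion of the mixed network for $\theta\in C_\eta$, which gives Lemma 2. The rest of the proof is unchanged. ∎

## 5 Concluding Remarks

Networks whose hidden neurons have out-degree $1$ can be trained exactly by solving linear systems. The degree condition lets us scale the deep weights to $\pm1$, after which the frozen network is linear in its remaining parameters. For general architectures, products of parameters survive the scaling, and our argument does not apply. We close with two questions.

1. Can the factor $2^{O(nw^2)}$ in Theorem 4 be reduced to $2^{O(nw)}$ at every depth, while keeping the exponent of $|D|$ at $O(nw)$?
2. Which architectures with larger out-degrees have a rational optimum on every rational data set?
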